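# A Short Stability Proof for Linear Negative Imaginary Systems Controlled by Discrete-Time Multi-HIGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the stability theorems of Shi, Dadkhah, Petersen and Moheimani for parallel discrete-time hybrid integrator-gain systems (multi-HIGS) in positive feedback. The plant $G(z)$ is linear, strictly proper and minimal, has no pole at $z=1$, and is zero-order hold negative imaginary with a positive definite quadratic storage function. The controller has positive integrator frequencies and a positive diagonal gain matrix $K$ satisfying $K^{-1}-G(1)>0$. The proof rests on one scalar inequality: a HIGS update reduces the distance between the state and its gain-mode value by a fixed factor. This treats the bimodal and trimodal controllers together, with no analysis of lossless trajectories and no invariance principle. It also removes the original upper bound on the integrator frequencies and gives global exponential stability. Under the remaining assumptions, the condition $K^{-1}-G(1)>0$ is also necessary for asymptotic stability.

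## I. INTRODUCTION

An integrator supplies high gain at low frequencies at the cost of phase lag, which is a serious drawback for lightly damped plants. The hybrid integrator-gain system (HIGS) [1] reduces this lag by integrating only while its input-output pair lies in a prescribed sector. Two versions are available for digital control. When an integration step would leave the sector, the bimodal HIGS [2] moves its state to the gain boundary, while the trimodal HIGS [3] moves it to the nearer of the two boundaries.

Flexible structures with collocated force actuators and position sensors are described by negative imaginary (NI) systems theory [4]. Sampling such a plant with a zero-order hold (ZOH) leads to the ZOH-NI property of [5]. The stabilization of NI plants by HIGS was studied in continuous time in [6], and for single-input single-output discrete-time plants in [7], [8]. Shi, Dadkhah, Petersen and Moheimani [9] treat the multivariable discrete-time case. They consider a minimal linear ZOH-NI plant $G(z)$ with a positive definite quadratic storage function and no pole at $z=1$. Their Theorems 3 and 5 state that a bimodal, respectively trimodal, multi-HIGS asymptotically stabilizes this plant if

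$$0<\omega_i\le\kappa_i\ \text{ for all } i,\qquad K^{-1}-G(1)>0.$$

Here $\omega_i$ and $\kappa_i$ are the integrator frequencies and gains, and $K=\mathrm{diag}\{\kappa_i\}$.

The proofs in [7] and [9] are the closest earlier work. They establish a dissipation inequality for the controller and combine it with a matrix characterization of the plant to obtain a nonincreasing Lyapunov function. Most of the effort then goes into the trajectories on which this function is constant. The equality case is solved in each mode, and the possible sequences of modes are examined.

In this paper, we replace both the controller dissipation theorems and the equality analysis with one contraction estimate, Lemma 1. The modes appear only in the short proof of that lemma. The estimate makes the deviation of the controller from the static gain $K$ square summable, and convergence then follows from linear identities. No result of [5]–[9] is assumed.

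Several ingredients are taken from earlier work. The Lyapunov function is that of [5], [7], [9], and the use of observability followed by the DC gain condition also follows [7], [9]. The squared distance to the gain-mode value appears in the gain-mode calculation of [7]. A similar dissipation term is obtained for a linear controller in [10]. Decreasing a function in one block of variables at a time is the familiar pattern of block coordinate descent. Our contribution is the contraction estimate, which is uniform over all modes, and the shorter proof that it permits.

Section II describes the plant. Section III proves the contraction estimate and the stability theorem. Section IV derives two further consequences, and Section V concludes the paper.

*Notation:* For a symmetric matrix $M$, we write $M>0$ ($M\ge 0$) if it is positive definite (semidefinite). The forward difference of a sequence is $\Delta a_k=a_{k+1}-a_k$. Given the gain matrix $K>0$, we use the norm $\|a\|_*=(a^\top K^{-1}a)^{1/2}$. A system is globally asymptotically stable if its origin is Lyapunov stable and every trajectory converges to the origin.

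## II. PRELIMINARIES

In this section, we specify the class of plants. Consider

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k,y_k\in\mathbb R^p$ and transfer matrix $G(z)=C(zI-A)^{-1}B$.

**Definition 1 (ZOH-NI [5]).** Let $V(x)=\frac12x^\top Px$ with $P=P^\top>0$. The system (1) is *ZOH-NI with storage function $V$* if

$$V(x_{k+1})-V(x_k)\le u_k^\top(y_{k+1}-y_k) \tag{2}$$

for every state $x_k$ and input $u_k$.

We use minimality only through observability, which means that the matrix obtained by stacking $C,CA,\dots,CA^{n-1}$ has a left inverse. Every solution of (1) satisfies

$$CA^jx_k=y_{k+j}-\sum_{l=0}^{j-1}CA^{j-1-l}Bu_{k+l},\qquad 0\le j<n. \tag{3}$$

Hence, for an observable system, $x_k$ is a fixed linear function of the inputs and outputs at times $k,\dots,k+n-1$.

## III. DISCRETE-TIME HIGS AND NI CONTROL

In this section, we first describe the two HIGS models and prove their contraction property. We then pass to the multi-HIGS and establish closed-loop stability.

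### A. Single HIGS models and contraction property

We use the models of [2], [3] in the form given in [9]. A single HIGS has a gain $\kappa>0$ and an integrator frequency $\omega\ge0$. Given its state $\xi\in\mathbb R$ and input $e\in\mathbb R$, put $v=\xi+\omega e$. The next state $\xi^+$, which is also the current output, is defined as follows.

| Region | Condition | Bimodal $\xi^+$ | Trimodal $\xi^+$ |
|---|---|---|---|
| $\mathcal F$ | $ve\ge v^2/\kappa$ | $v$ | $v$ |
| $\mathcal F_a$ | $ve>\kappa e^2$ | $\kappa e$ | $\kappa e$ |
| $\mathcal F_b$ | $ve<0$, or $e=0$ and $v\ne0$ | $\kappa e$ | $0$ |

For $e\neq0$, the three conditions read $0\le v/e\le\kappa$, $v/e>\kappa$ and $v/e<0$. The updates $v$, $\kappa e$ and $0$ are called the integrator, gain and zeroing modes.

**Lemma 1.** *For both HIGS models and all $\xi,e\in\mathbb R$,*

$$|\xi^+-\kappa e|\le\frac{\kappa}{\kappa+\omega}\,|\xi-\kappa e|. \tag{4}$$

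*Proof:* The left side vanishes in the gain mode and whenever $e=0$. Otherwise, dividing all variables by $e$ preserves the mode, so we may take $e=1$. In both the integrator and zeroing modes, we then have $\xi^+\ge\xi+\omega$ and $0\le\xi^+\le\kappa$. Thus $d=\kappa-\xi^+$ lies in $[0,\kappa]$, and

$$\kappa-\xi\ \ge\ d+\omega\ \ge\ (1+\omega/\kappa)\,d. \qquad\square$$

### B. Multi-HIGS structure and contraction property

A multi-HIGS consists of $p$ single HIGS in parallel, with parameters $\kappa_i,\omega_i$ and gain matrix $K=\mathrm{diag}\{\kappa_1,\dots,\kappa_p\}$. We allow each channel to be either bimodal or trimodal. From now on, $\xi_k\in\mathbb R^p$ denotes the stacked controller state. In positive feedback with (1), the controller input at time $k$ is $y_k$, and the plant input is $u_k=\xi_{k+1}$.

The deviations of the controller state from $Ky_k$, before and after its update, are

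$$r_k=\xi_k-Ky_k,\qquad s_k=\xi_{k+1}-Ky_k=u_k-Ky_k. \tag{5}$$

Since $K$ is diagonal, applying Lemma 1 in each channel gives

$$\|s_k\|_*\le\rho\,\|r_k\|_*,\qquad \rho=\max_i\frac{\kappa_i}{\kappa_i+\omega_i}. \tag{6}$$

This is the only property of the update law that we use below.

### C. Control of NI systems using multi-HIGS

The following result contains Theorems 3 and 5 of [9].

**Theorem 1.** *Let the system (1) be minimal and ZOH-NI with a positive definite quadratic storage function, and let $\det(I-A)\ne0$. Consider a multi-HIGS whose channels are each bimodal or trimodal, with $\kappa_i>0$ and $\omega_i>0$ for all $i$. If $K^{-1}-G(1)>0$, then their positive feedback interconnection is globally asymptotically stable.*

*Proof:* With $y=Cx$, define

$$W(x,\xi)=V(x)-\xi^\top y+\tfrac12\xi^\top K^{-1}\xi=V(x)-\tfrac12y^\top Ky+\tfrac12\|\xi-Ky\|_*^2. \tag{7}$$

By the first expression, the NI inequality (2) says exactly that

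$$W(Ax+Bu,u)\le W(x,u)\qquad\text{for all }x,u. \tag{8}$$

**Step 1 (positive definiteness).** Fix $u$. Since $P>0$, the function $W(\cdot,u)$ has a unique minimizer $\bar x$, given by $P\bar x=C^\top u$. By (8), $A\bar x+Bu$ is also a minimizer, so it equals $\bar x$. Hence $\bar x=(I-A)^{-1}Bu$ and $\bar x^\top P\bar x=u^\top C\bar x=u^\top G(1)u$. It follows that

$$\min_xW(x,u)=\tfrac12u^\top\bigl(K^{-1}-G(1)\bigr)u. \tag{9}$$

This is positive for $u\ne0$, and $W(x,0)=V(x)$. Therefore the quadratic form $W$ is positive definite.

**Step 2 (descent).** Write $W_k=W(x_k,\xi_k)$. Using (8), and then (6) in the second expression in (7), we obtain

$$W_{k+1}\le W(x_k,\xi_{k+1})\le W_k-\tfrac12(1-\rho^2)\|r_k\|_*^2. \tag{10}$$

Here $\rho<1$ because every $\omega_i>0$. Thus the origin is Lyapunov stable, and $\sum_k\|r_k\|_*^2<\infty$ along every trajectory. In particular $r_k\to0$, and $s_k\to0$ by (6).

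**Step 3 (convergence).** By (5),

$$\Delta u_k=s_{k+1}-r_{k+1}\to0,\qquad \Delta y_k=K^{-1}(s_k-r_{k+1})\to0. \tag{11}$$

The differences $(\Delta x_k,\Delta u_k,\Delta y_k)$ also solve (1), so (3) and observability give $\Delta x_k\to0$. Now write the state equation as

$$x_k=(I-A)^{-1}(Bu_k-\Delta x_k). \tag{12}$$

Multiplying by $C$ and substituting $y_k=K^{-1}(u_k-s_k)$ yields

$$\bigl(K^{-1}-G(1)\bigr)u_k=K^{-1}s_k-C(I-A)^{-1}\Delta x_k\to0. \tag{13}$$

Hence $\xi_{k+1}=u_k\to0$, and $x_k\to0$ by (12). $\square$

**Remark 1.** For a single channel,

$$\frac{(\xi^+)^2-\xi^2}{2\kappa}-e(\xi^+-\xi)=\frac{(\xi^+-\kappa e)^2-(\xi-\kappa e)^2}{2\kappa}.$$

The step-advanced NI inequalities in [7, Theorem 1] and [9, Theorem 4] state that the left side is nonpositive. They are therefore (4) with the contraction factor replaced by $1$. Keeping the factor $\kappa/(\kappa+\omega)$ removes the need to study equality cases. It also removes the hypothesis $\omega_i\le\kappa_i$, which [9] uses to keep a lossless channel in the integrator mode.

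**Remark 2.** Step 1 recovers the identity $(I-A)^{-1}B=P^{-1}C^\top$ of [5], which enters [9] through a cited lemma. The term $V(x)-\frac12y^\top Ky$ in (7) is the plant storage shaped by the static feedback $u=Ky$. Such functions are studied in continuous time in [11].

**Remark 3.** The proofs in [7], [9] infer convergence from the absence of nonzero trajectories on which $W$ is constant. The standard invariance principle behind this inference assumes a continuous update map [12, Theorem 1]. The bimodal update jumps across $\xi+\omega e=0$ when $e\ne0$, so that route calls for an additional argument. Steps 2 and 3 do not require continuity of the update.

## IV. EXPONENTIAL STABILITY AND THE DC GAIN CONDITION

In this section, we draw two further conclusions from the same formulas. Neither is needed for Theorem 1. The first uses the standard device of measuring the decrease of a Lyapunov function over a window of fixed length (see, e.g., [13, Chapter 8]).

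**Corollary 1.** *Under the assumptions of Theorem 1, the interconnection is globally exponentially stable.*

*Proof:* Step 3 expresses $x_k$, and hence $\xi_k=r_k+KCx_k$, as a fixed linear function of $r_j$ and $s_j$ for $k\le j\le k+n$. By (6) and (10), there are therefore constants $c>0$ and $M>1$, independent of $k$ and of the trajectory, such that

$$W_k\le c\sum_{j=k}^{k+n}\|r_j\|_*^2\le M\,(W_k-W_{k+n+1}).$$

Since $W_k$ is nonincreasing, we obtain $W_k\le(1-1/M)^{\lfloor k/(n+1)\rfloor}W_0$. The claim follows because $W$ is a positive definite quadratic form. $\square$

**Corollary 2.** *Suppose all assumptions of Theorem 1 hold, except possibly $K^{-1}-G(1)>0$. Then the origin of the interconnection is asymptotically stable if and only if $K^{-1}-G(1)>0$.*

*Proof:* Sufficiency is Theorem 1. For necessity, put $S=K^{-1}-G(1)$. The relations (9), (10) and $(I-A)^{-1}B=P^{-1}C^\top$ were derived without any condition on $S$. The last of them shows that $S$ is symmetric.

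Along every trajectory starting near the origin, $W_k$ is nonincreasing and tends to zero. Thus the quadratic form $W$ is nonnegative near the origin, and hence everywhere. By (9), $S\ge0$.

Suppose $Su=0$, and take $x_0=(I-A)^{-1}Bu$ and $\xi_0=u$. Then $r_0=KSu=0$, so $s_0=0$ by (6). This gives $\xi_1=\xi_0$ and $x_1=x_0$. The same holds for every multiple of $u$, so all multiples of $(x_0,\xi_0)$ are equilibria. Asymptotic stability forces $u=0$, and therefore $S>0$. $\square$

## V. CONCLUSION

For a positive integrator frequency, both discrete-time HIGS updates contract the state toward its gain-mode value. This fact gives a single three-step proof of the two stability theorems of [9], starting from the definitions of the plant and the controller. For the same class of plants, the proof allows arbitrary positive integrator frequencies and mixed bimodal and trimodal channels. It also shows that, in this setting, $K^{-1}-G(1)>0$ is necessary and sufficient for global exponential stability.

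## REFERENCES

[1] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," in *Proc. American Control Conference*, 2017, pp. 2863–2868.

[2] B. Sharif, D. W. T. Alferink, M. F. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, "A discrete-time approach to analysis of sampled-data hybrid integrator-gain systems," in *Proc. IEEE Conference on Decision and Control*, 2022, pp. 7612–7617.

[3] B. Sharif, D. W. T. Alferink, M. F. Heertjes, H. Nijmeijer, and W. P. M. H. Heemels, "Analysis of sampled-data hybrid integrator-gain systems: A discrete-time approach," *Automatica*, vol. 167, 111765, 2024.

[4] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Transactions on Automatic Control*, vol. 53, no. 4, pp. 1042–1046, 2008.

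[5] K. Shi, I. R. Petersen, and I. G. Vladimirov, "Discrete-time negative imaginary systems from ZOH sampling," *IFAC-PapersOnLine*, vol. 58, no. 17, pp. 214–219, 2024. arXiv:2312.05419.

[6] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," *IEEE Transactions on Control Systems Technology*, vol. 32, no. 3, pp. 718–730. arXiv:2310.15828, 2023.

[7] K. Shi and I. R. Petersen, "Digital control of negative imaginary systems: A discrete-time hybrid integrator-gain system approach," in *Proc. European Control Conference*, 2024, pp. 2611–2616. arXiv:2403.16046.

[8] K. Shi, E. Khodabakhshi, P. Biswas, I. R. Petersen, and S. O. R. Moheimani, "Discrete-time HIGS based digital control of negative imaginary systems," *Control Engineering Practice*, vol. 163, 106386, 2025.

[9] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

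[10] K. Shi, E. Khodabakhshi, P. Biswas, I. R. Petersen, and S. O. R. Moheimani, "Discrete-time integral resonant control of negative imaginary systems: Application to a high-speed nanopositioner," arXiv:2406.16263, 2024.

[11] K. Shi and I. R. Manchester, "Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping," arXiv:2605.06097, 2026.

[12] W. Mei and F. Bullo, "LaSalle invariance principle for discrete-time dynamical systems: A concise and self-contained tutorial," arXiv:1710.03710, 2017.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
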